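# Adaptive Set-Point Tracking with Linear-like Closed-loop Behavior: Finite-Energy Bias and Its Trade-off with the Noise Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-point tracking for a discrete-time single-input single-output plant. Its unknown parameters lie in a known convex and compact set of stabilizable models with no zero at 1. For coprime models and the classical projection estimator with denominator constant $\mu$, Shahab proved a convolution bound with a constant bias of order $\sqrt\mu$. For the same controller, we replace this bias by a signal whose energy is at most a multiple of the sum of $\mu$ and the energy of the disturbance increments. Tracking follows whenever the increments are square-summable, and an example shows that no slower monotone decay suffices.

We then let the denominator constant depend on the data. The convolution bound survives, and for increments of size at most $\sqrt\mu$ the power gain is at most the worst-case $H_\infty$ gain of the underlying known-plant design. A second estimator comes arbitrarily close to this gain for all bounded increments and has no bias, but a running maximum replaces the convolution. Some such concession is necessary: on a family of first-order examples, every controller with a convolution bound loses an arbitrarily large factor in power gain on disturbances that are large relative to its bias.

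## I. Introduction

An adaptive controller tunes a feedback law while it estimates the plant. The classical theory gives convergence when there is no disturbance [6]. With a disturbance, even a vanishing one, the estimates can drift and the output can burst [2], [5].

Miller and Shahab showed that the ideal projection algorithm, confined to a convex compact set, gives *linear-like* behavior: the initial condition decays exponentially and the noise enters through a convolution [12]. Multiple estimators extend this to tracking, non-convex sets and unknown order [16]. See also [18] for stabilization of compact sets by state feedback.

The more common *classical* estimator has a constant $\mu>0$ in its denominator. Its linear-like behavior was established in [17] for model reference control, and by Shahab [15] for set-point tracking by pole placement. Theorem 1 of [15] gives a convolution bound with a constant bias of order $\sqrt\mu$, and tracking for constant disturbances. That bound does not make the mean-square error small when the noise is small. Nor does it relate the noise gain to the gain achievable with a known plant.

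Noise gains have also been studied by other methods. Finite $\ell_2$-type gains are proved in [3], [10] for projected least-mean-squares estimation with a small enough step size. Minimax adaptive control optimizes the $\ell_2$ gain [4], [13], [14] or the peak [8]. Closest in aim to our gain bounds is the work of Krause, Khargonekar and Stein [11]. They approach the asymptotic performance guarantee of a non-adaptive design, using prior bounds on the perturbations. Sokolov [20] obtains asymptotically suboptimal peak performance. Our question is which gain is compatible with a convolution bound.

We keep the convexity and compactness assumptions of [15], weaken coprimeness to stabilizability, and prove three results.

- **Theorem 1** contains Theorem 1 of [15]. For the controller of that paper, it replaces the bias by a term with an energy bound and gives an $\ell_2$ gain independent of $\mu$. After a small change to the estimator, the same convolution bound holds together with the worst-case known-plant power gain, for disturbance increments of size at most $\sqrt\mu$.
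- **Theorem 2** removes both the bias and the size restriction. The price is an arbitrarily small excess gain, a running maximum in place of the convolution, and storage of past data.
- **Theorem 3** shows by example that a convolution bound and near-optimal power gain can coexist only up to a disturbance size proportional to the bias. In particular, bias-free controllers such as those of [12], [16] cannot in general match the gain in Theorem 1. It also shows that our tracking condition is sharp.

No probing signal or excitation condition is used. Several tools are borrowed: the energy inequality for normalized least-mean-squares [7], dead zones [5], frozen-time $H_\infty$ analysis of slow adaptation [21], and data-consistent noise levels [20]. Our Lyapunov function is a multiplicative relative of the logarithmic one in [1].

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathrm{Proj}_\Omega$ is the Euclidean projection onto a closed convex set $\Omega$. Empty sums and maxima are zero. For a starting time $t_0$, the power of a signal is
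$$\mathrm{pow}(f):=\limsup_{t\to\infty}\Big(\frac1{t-t_0}\sum_{j=t_0}^{t-1}\|f(j)\|^2\Big)^{1/2}.$$
A *causal controller* is any deterministic rule giving $u(t)$ from $t$ and the measurements up to time $t$.

## II. The Setup

The plant has output $y$, input $u$ and disturbance $w$, all scalar:
$$y(t+1)=\sum_{j=1}^n a_jy(t-j+1)+\sum_{j=1}^n b_ju(t-j+1)+w(t),\quad t\in\mathbb Z.\tag{1}$$
The vector $\theta=[a_1\cdots a_n\ b_1\cdots b_n]^\top$ is an unknown element of a known set $\mathcal S$. Put $\mathbf A_\theta=1-\sum a_jz^{-j}$ and $\mathbf B_\theta=\sum b_jz^{-j}$. Two assumptions hold throughout.

**Assumption 1.** The set $\mathcal S$ is convex and compact. For $\theta\in\mathcal S$, $\mathbf A_\theta$ and $\mathbf B_\theta$ have no common zero in $|z|\ge1$.

**Assumption 2.** $\mathbf B_\theta(1)\neq0$ for all $\theta\in\mathcal S$.

We use the auxiliary plant of [15]. For a set-point $r$, let
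$$\bar y(t)=y(t)-r,\qquad \bar u(t)=u(t)-u(t-1),\qquad \bar w(t)=w(t)-w(t-1).$$
With an integer $N\ge n$ fixed by the control law, define
$$\psi(t)=[\bar y(t)\cdots\bar y(t-N)\ \ \bar u(t)\cdots\bar u(t-N+1)]^\top,$$
$$\phi(t)=[y(t)\cdots y(t-N)\ \ u(t)\cdots u(t-N)]^\top,\qquad \phi_0=\phi(t_0).$$
Differencing (1) gives
$$\bar y(t+1)=\psi(t)^\top\theta^*+\bar w(t).\tag{2}$$
Here $\theta^*$ lists the coefficients of $1-(1-z^{-1})\mathbf A_\theta$ and of $\mathbf B_\theta$, padded with zeros.

The map $\theta\mapsto\theta^*$ is affine, so its image $\overline{\mathcal S}$ is convex and compact. Let $\bar s$ be its diameter. For $\vartheta\in\overline{\mathcal S}$, write $\overline{\mathbf A}_\vartheta$ and $\mathbf B_\vartheta$ for the corresponding polynomials $(1-z^{-1})\mathbf A_\theta$ and $\mathbf B_\theta$. They have no common zero in $|z|\ge1$.

## III. The Adaptive Controller

### A. Parameter estimation

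Let $e_\vartheta(t+1)=\bar y(t+1)-\psi(t)^\top\vartheta$, so that $e_{\theta^*}(t+1)=\bar w(t)$. The projection update with constant $\nu\in[0,\infty]$ is
$$\Pi_\nu(\vartheta,t)=\mathrm{Proj}_{\overline{\mathcal S}}\Big\{\vartheta+\frac{\psi(t)\,e_\vartheta(t+1)}{\nu+\|\psi(t)\|^2}\Big\}.\tag{3}$$
It is taken to equal $\vartheta$ if $\psi(t)=0$ or $\nu=\infty$.

The estimate starts at $\hat\theta(t_0)=\theta_0\in\overline{\mathcal S}$, and its prediction error is $e(t+1)=e_{\hat\theta(t)}(t+1)$. Given $\mu>0$ and a nondecreasing sequence $M(t)\ge1$, our main estimator is
$$\hat\theta(t+1)=\Pi_{\nu(t)}(\hat\theta(t),t),\qquad
\nu(t)=\begin{cases}M(t)\mu,&|e(t+1)|\le4\sqrt\mu\quad\text{(slow step)},\\ \mu,&\text{otherwise}\quad\text{(fast step)}.\end{cases}\tag{4}$$
The choice $M\equiv1$ is the classical estimator used in [15]. The sequence $M$ may depend on the data, as in
$$M(t)=\Big(1+\frac1\mu\sum_{j=t_0}^{t-1}\|\psi(j)\|^2\Big)^{1/2}.\tag{5}$$

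The following properties are standard; the last is the inequality behind [7].

**Proposition 1.** *Let $\vartheta,\vartheta'\in\overline{\mathcal S}$, $\nu<\infty$ and $D=\nu+\|\psi(t)\|^2>0$. Write $\vartheta^+=\Pi_\nu(\vartheta,t)$, $e=e_\vartheta(t+1)$, $v=e_{\vartheta'}(t+1)$ and $\Delta=\|\vartheta^+-\vartheta'\|^2-\|\vartheta-\vartheta'\|^2$. Then*
$$\text{(a) }\|\vartheta^+-\vartheta\|\le\frac{\|\psi(t)\||e|}{D},\qquad\text{(b) }\Delta\le\frac{2ev-e^2}{D},\qquad\text{(c) }\Delta\le\frac{v^2}\nu-\frac{e^2}D\ \text{ if }\nu>0.$$

*Proof.* Projection is nonexpansive, which gives (a). Since $\psi(t)^\top(\vartheta-\vartheta')=v-e$, it also gives
$$\Delta\le\frac{2e(v-e)}D+\frac{e^2(D-\nu)}{D^2}=\frac{2ev-e^2}D-\frac{\nu e^2}{D^2}.$$
This proves (b). For (c), use $2ev/D-\nu e^2/D^2\le v^2/\nu$. ∎

### B. Control law

A pair of real polynomials $\mathbf L=1+\sum_{i=1}^Nl_iz^{-i}$ and $\mathbf P=\sum_{i=0}^{N+1}p_iz^{-i}$ *stabilizes* $\vartheta$ if $\overline{\mathbf A}_\vartheta\mathbf L+\mathbf B_\vartheta\mathbf P$ has no zero in $|z|\ge1$. A *design* assigns a stabilizing pair $(\mathbf L_\vartheta,\mathbf P_\vartheta)$ to each $\vartheta\in\overline{\mathcal S}$, with coefficients Lipschitz in $\vartheta$. With the coefficients evaluated at $\hat\theta(t)$, the control law is
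$$\bar u(t+1)=-\sum_{i=1}^Nl_i\bar u(t+1-i)-\sum_{i=0}^{N+1}p_i\bar y(t+1-i),\qquad u(t+1)=u(t)+\bar u(t+1).\tag{6}$$

Let $\underline\lambda$ be the largest modulus of a zero of $\overline{\mathbf A}_\vartheta\mathbf L_\vartheta+\mathbf B_\vartheta\mathbf P_\vartheta$ over $\vartheta\in\overline{\mathcal S}$. Compactness gives $\underline\lambda<1$.

The pole-placement law of [15] is a design with $N=n$ and $p_0=0$. It is Lipschitz because its coefficients solve a linear system that is affine in $\vartheta$ and, for coprime models, nonsingular on $\overline{\mathcal S}$.

Fix a weight $\rho\ge0$ and measure performance by $\zeta(t)=[\bar y(t)\ \ \rho\bar u(t)]^\top$. If the plant $\vartheta$ is known and a stabilizing pair is used, the $H_\infty$ gain from $\bar w$ to $\zeta$ is
$$\mathcal G_\vartheta(\mathbf L,\mathbf P)=\max_{|z|=1}\frac{(|\mathbf L|^2+\rho^2|\mathbf P|^2)^{1/2}}{|\overline{\mathbf A}_\vartheta\mathbf L+\mathbf B_\vartheta\mathbf P|}.$$
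Our benchmarks are
$$\Gamma=\max_{\vartheta\in\overline{\mathcal S}}\mathcal G_\vartheta(\mathbf L_\vartheta,\mathbf P_\vartheta),\qquad \Gamma_{\rm opt}(\vartheta)=\inf_{\mathbf L,\mathbf P}\mathcal G_\vartheta(\mathbf L,\mathbf P),\qquad\Gamma_{\rm opt}=\sup_{\vartheta\in\overline{\mathcal S}}\Gamma_{\rm opt}(\vartheta).$$
The infimum is over stabilizing pairs of every degree.

### C. An estimator with no fixed scale

The second estimator replaces $\sqrt\mu$ by the smallest noise level that explains the data:
$$\sigma(t)=\min_{\vartheta\in\overline{\mathcal S}}\ \max_{t_0\le j<t}|e_\vartheta(j+1)|\ \le\ \max_{t_0\le j<t}|\bar w(j)|.$$
It blends a slow estimate $\theta_1$ with a dead-zone estimate $\theta_2$. Both start at $\theta_0$, and their prediction errors are $e_1$ and $e_2$. Given an integer $k\ge1$ and a constant $M\ge1$, put $\varepsilon=1/k$, $\kappa(t_0)=0$ and
$$\begin{aligned}
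\theta_1(t+1)&=\Pi_{M\sigma(t+1)^2}(\theta_1(t),t),\\
\theta_2(t+1)&=\begin{cases}\Pi_0(\theta_2(t),t),&|e_2(t+1)|>8\sigma(t+1)+\varepsilon\|\psi(t)\|\quad\text{(a correction)},\\ \theta_2(t),&\text{otherwise},\end{cases}\\
\kappa(t+1)&=\begin{cases}\min\{\kappa(t)+\varepsilon,1\},&\sigma(t+1)<\varepsilon\|\psi(t)\|\quad\text{(a high time)},\\ \max\{\kappa(t)-\varepsilon,0\},&\text{otherwise},\end{cases}\\
\hat\theta(t)&=(1-\kappa(t))\theta_1(t)+\kappa(t)\theta_2(t).
\end{aligned}\tag{7}$$
No correction occurs when $\psi(t)=0$, because then $|e_2(t+1)|\le\sigma(t+1)$.

## IV. Preliminary Analysis

Combine (6) with $\bar y(t+1)=\psi(t)^\top\hat\theta(t)+e(t+1)$. For either estimator,
$$\psi(t+1)=\mathcal A_{\hat\theta(t)}\psi(t)+\mathcal B_{\hat\theta(t)}e(t+1),\tag{8}$$
where $\mathcal A_\vartheta$ and $\mathcal B_\vartheta$ are Lipschitz in $\vartheta$.

For frozen $\vartheta$, this is the known-plant loop with disturbance $e(t+1)$. Every nonzero eigenvalue of $\mathcal A_\vartheta$ is a zero of $\overline{\mathbf A}_\vartheta\mathbf L_\vartheta+\mathbf B_\vartheta\mathbf P_\vartheta$, and the $H_\infty$ gain from $e$ to $\zeta$ is at most $\Gamma$. There is also a constant $\bar c\ge1$ such that, for every $\vartheta'\in\overline{\mathcal S}$,
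$$|e(t+1)|\le\bar s\|\psi(t)\|+|e_{\vartheta'}(t+1)|,\qquad\|\psi(t+1)\|\le\bar c\big(\|\psi(t)\|+|e_{\vartheta'}(t+1)|\big).\tag{9}$$

The next three propositions are proved in the Appendix. The first gives contraction whenever some model explains the current measurement well.

**Proposition 2.** *For each $\lambda\in(\underline\lambda,1)$ there are $\varepsilon_0\in(0,1)$, $c_0\ge1$ and a function $V$ with $\|x\|\le V(x,\vartheta,\vartheta')\le c_0\|x\|$ for which the following holds. Let $\vartheta'\in\overline{\mathcal S}$, $|e_{\vartheta'}(t+1)|<\varepsilon_0\|\psi(t)\|$ and $\hat\theta(t+1)=\Pi_\nu(\hat\theta(t),t)$. Suppose that $\nu\le\|\psi(t)\|^2$ or $|e(t+1)|\le9\varepsilon_0\|\psi(t)\|$. Then*
$$V(\psi(t+1),\hat\theta(t+1),\vartheta')\le\lambda V(\psi(t),\hat\theta(t),\vartheta').$$

The second bounds the cost by the prediction error and the motion of the estimate.

**Proposition 3.** *For each $g>\Gamma$ there are $\delta,c_1>0$ such that, for every sequence $\hat\theta(\cdot)$ in $\overline{\mathcal S}$ and all $t\ge\tau\ge t_0$, the system (8) satisfies*
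$$\sum_{j=\tau}^{t-1}\big(\|\zeta(j)\|^2+\delta\|\psi(j)\|^2\big)\le c_1\|\psi(\tau)\|^2+\sum_{j=\tau}^{t-1}\Lambda(j),$$
$$\Lambda(j):=g^2e(j+1)^2+c_1\|\hat\theta(j+1)-\hat\theta(j)\|\big(\|\psi(j)\|^2+e(j+1)^2\big).$$

The third justifies the benchmark $\Gamma_{\rm opt}$. Its second part adapts to bounded disturbances the known fact that nonlinear control does not improve $H_\infty$ performance [9].

**Proposition 4.**

*i) $\Gamma_{\rm opt}$ is finite, and there are designs with $\Gamma$ arbitrarily close to it.*

*ii) Fix $\theta\in\mathcal S$, $W>0$, $r=0$, $\phi_0=0$ and a causal controller, which may depend on $\theta$. Suppose that, over all disturbances with $|\bar w|\le W$, the signal $\psi$ is uniformly bounded, $\mathrm{pow}(\zeta)\le g\,\mathrm{pow}(\bar w)$, and $\mathrm{pow}(\bar u)\le g'\,\mathrm{pow}(\bar w)$ for some finite $g'$. Then $g\ge\Gamma_{\rm opt}(\theta^*)$.*

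## V. The Main Result

Let $\bar w_\mu(j)$ equal $\bar w(j)$ if $|\bar w(j)|>\sqrt\mu$, and zero otherwise. Put
$$R(\tau,t)=M(t)\Big[\mu+\sum_{j=\tau}^{t-1}\bar w_\mu(j)^2\Big].$$

**Theorem 1.** *Under Assumptions 1 and 2, fix a design and apply (4), (6) to the plant (1). For each $\lambda\in(\underline\lambda,1)$ there is a constant $\gamma$, and for each $g>\Gamma$ a constant $\gamma_g$, such that the following hold for all $t_0$, $\theta\in\mathcal S$, $\phi_0$, $\theta_0\in\overline{\mathcal S}$, $\mu>0$, $r$, $w$, nondecreasing $M(\cdot)\ge1$, and $t\ge\tau\ge t_0$.*

*i) There is a sequence $\eta$, independent of $\tau$ and $t$, with $0\le\eta(j)\le\sqrt\mu$ and*
$$\|\phi(t)\|\le\gamma\lambda^{t-t_0}\|\phi_0\|+\gamma|r|+\gamma\sum_{j=t_0}^{t-1}\lambda^{t-1-j}\big(|w(j)|+\eta(j)\big),\tag{10}$$
$$\|\psi(t)\|\le\gamma\lambda^{t-\tau}\|\psi(\tau)\|+\gamma\sum_{j=\tau}^{t-1}\lambda^{t-1-j}\big(|\bar w(j)|+\eta(j)\big),\tag{11}$$
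$$\sum_{j=\tau}^{t-1}\eta(j)^2\le\gamma\sum_{j=\tau}^{t-1}\bar w(j)^2+\gamma R(\tau,t).\tag{12}$$

*ii) The cost satisfies*
$$\sum_{j=\tau}^{t-1}\|\zeta(j)\|^2\le\Big(g^2+\frac{\gamma_g}{M(\tau)}\Big)\sum_{j=\tau}^{t-1}\bar w(j)^2+\gamma_g\big(\|\psi(\tau)\|^2+R(\tau,t)\big).\tag{13}$$

*iii) Let $M$ be constant or given by (5). If $\bar w\in\ell_2$, then $\psi\in\ell_2$, $y(t)\to r$, and $\hat\theta(t)$ converges.*

*iv) Let $M$ be given by (5). If $|\bar w(j)|\le\sqrt\mu$ for all large $j$, then $\mathrm{pow}(\zeta)\le\Gamma\,\mathrm{pow}(\bar w)$.*

*Proof.* See the Appendix. Proposition 2 gives the convolution bounds, and one energy inequality for the estimator controls both $\eta$ and $\Lambda$. ∎

**Remark 1.** Take $M\equiv1$ and pole placement, which is the controller of [15]. Replacing $\eta$ by $\sqrt\mu$ in (10) gives part i) of Theorem 1 there, and the case $\bar w=0$ of iii) gives its part ii). For this same controller, (13) adds
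$$\sum_{j=t_0}^{t-1}(y(j)-r)^2\le c\Big(\|\psi(t_0)\|^2+\mu+\sum_{j=t_0}^{t-1}\bar w(j)^2\Big),$$
with $c$ independent of $\mu$ and no restriction on $w$. The bias therefore contributes nothing to the mean-square error bound.

**Remark 2.** The constant $\gamma$ does not depend on $M$. Reaching the gain $\Gamma$ in iv) thus costs nothing in the pointwise bounds. By Proposition 4, a suitable design brings $\Gamma$ arbitrarily close to the worst case over $\mathcal S$ of the best gain achievable with the plant known. We do not claim optimality plant by plant.

**Theorem 2.** *Under Assumptions 1 and 2, fix a design, $\lambda\in(\underline\lambda,1)$ and $g>\Gamma$. There are $k$, $M$ and $\gamma$ such that (6), (7) applied to (1) gives, for all $t_0$, $\theta\in\mathcal S$, $\phi_0$, $\theta_0\in\overline{\mathcal S}$, $r$, $w$ and $t\ge t_0$,*
$$\|\psi(t)\|\le\gamma\lambda^{t-t_0}\|\psi(t_0)\|+\gamma\max_{t_0\le j<t}|\bar w(j)|,\tag{14}$$
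$$\sum_{j=t_0}^{t-1}\Big(\|\zeta(j)\|^2+\frac{\|\psi(j)\|^2}\gamma\Big)\le g^2\sum_{j=t_0}^{t-1}\bar w(j)^2+\gamma\Big(\|\psi(t_0)\|^2+\max_{t_0\le j<t}\bar w(j)^2\Big).\tag{15}$$
*In particular, tracking is exponential for constant $w$, and $\mathrm{pow}(\zeta)\le g\,\mathrm{pow}(\bar w)$ for every bounded $\bar w$.*

*Proof.* See the Appendix. ∎

## VI. An Example

Fix $\alpha\ge4$ and $\rho=0$, and consider
$$y(t+1)=ay(t)+u(t)+w(t),\qquad a\in[0,\alpha].\tag{16}$$
This family meets the assumptions of [15]. The design $\mathbf L=1$, $\mathbf P=1+a-az^{-1}$ has $\Gamma=1$. So Theorem 1 gives a convolution bound together with power gain at most 1 for $|\bar w|\le\sqrt\mu$, however large $\alpha$ is. The next result shows the limits of Theorems 1 and 2.

**Theorem 3.** *Consider (16) with $r=0$ and $\phi_0=0$.*

*i) Let $b\ge0$, $\gamma>0$ and $\lambda\in(0,1)$. Suppose that one causal controller gives*
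$$|y(t)|\le b+\gamma\sum_{j=t_0}^{t-1}\lambda^{t-1-j}|w(j)|,\qquad t\ge t_0,\tag{17}$$
*for $a\in\{0,\alpha\}$ and all bounded $w$. There is a constant $C=C(\alpha,\gamma,\lambda)$ such that, for each positive $W\ge b$, some disturbance with $|w|\le CW$ produces, when $a=0$,*
$$\mathrm{pow}(y)\ge\frac\alpha{11}\,\mathrm{pow}(\bar w)>0.$$

*ii) Let $a=0$ and use the controller of [15] with all design poles at zero. There is a constant $c=c(\alpha)>0$ with the following property. For all $\mu>0$, $\theta_0\in\overline{\mathcal S}$ and positive nonincreasing $d\notin\ell_2$, some disturbance with $|\bar w(t)|\le d(t)$ gives $\limsup_{t\to\infty}|y(t)|\ge c\sqrt\mu$.*

*Proof.* See the Appendix. Part ii) makes precise the drift-and-burst mechanism of [2], [5]. ∎

**Remark 3.** Consider three properties for (16): a convolution bound, zero bias, and power gain near 1 on small disturbances. The first two are provided by [16], the first and third by Theorem 1, and the last two by Theorem 2. For large $\alpha$, part i) with $b=0$ rules out all three together. With $b$ of order $\sqrt\mu$, it shows that the size restriction in Theorem 1 iv) is necessary up to a factor independent of $\mu$.

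**Remark 4.** Part ii) shows that no slower monotone decay condition can replace $\bar w\in\ell_2$ in Theorem 1 iii). Taking $d(t)=(t-t_0+1)^{-1/2}$ also shows that the bound in Remark 1 has no $\ell_p$ analogue for $2<p<\infty$.

## VII. Summary and Conclusions

For convex compact uncertainty sets, the bias of the classical estimator obeys an energy bound. This yields an $\ell_2$ gain independent of $\mu$ and a sharp condition for tracking. The bias is also useful: below its scale, a small change to the estimator attains the worst-case known-plant power gain. In general, no controller with a convolution bound can do so far above that scale.

Convexity is used throughout, and the estimator (7) stores all past data. A finite-memory form of Theorem 2, and the best gain for non-convex sets, are not addressed here.

## References

[1] S. Akhtar and D. S. Bernstein, "Lyapunov-stable discrete-time model reference adaptive control," *Proc. Amer. Control Conf.*, 2005.

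[2] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

[3] M. Bartos, J. Köhler, F. Dörfler and M. N. Zeilinger, "Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters," arXiv:2511.08236.

[4] G. Didinsky and T. Başar, "Minimax adaptive control of uncertain plants," *Proc. IEEE Conf. Decis. Control*, 1994.

[5] B. Egardt, *Stability of Adaptive Controllers*. Springer, 1979.

[6] G. C. Goodwin, P. Ramadge and P. Caines, "Discrete-time multivariable adaptive control," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[7] B. Hassibi, A. H. Sayed and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[8] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651.

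[9] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, vol. 6, 1986.

[10] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843.

[11] J. M. Krause, P. P. Khargonekar and G. Stein, "Robust adaptive control: Stability and asymptotic performance," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[12] D. E. Miller and M. T. Shahab, "Classical pole placement adaptive control revisited: Linear-like convolution bounds and exponential stability," *Math. Control Signals Syst.*, vol. 30, 2018.

[13] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," arXiv:2011.10814.

[14] A. Rantzer, "Minimax optimal dual control – The single input case," arXiv:2604.18550.

[15] M. T. Shahab, "Adaptive control with set-point tracking and linear-like closed-loop behavior," arXiv:2508.12225.

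[16] M. T. Shahab and D. E. Miller, "Asymptotic tracking and linear-like behavior using multi-model adaptive control," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[17] M. T. Shahab and D. E. Miller, "Revisiting model reference adaptive control: Linear-like closed-loop behavior," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[18] A. Shakouri, M. Heidema and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010.

[19] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[20] V. F. Sokolov, "Adaptive suboptimal control of a linear system with bounded disturbances," *Syst. Control Lett.*, vol. 6, 1985.

[21] G. Zames and L. Y. Wang, "Local-global double algebras for slow $H^\infty$ adaptation: Part I," *IEEE Trans. Autom. Control*, vol. 36, 1991.

## Appendix

Unless stated otherwise, $c$ denotes a constant that depends only on $\mathcal S$, the design, $\rho$, $\lambda$ and $g$. Its value may change between occurrences.

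We use the following *patching argument* three times. Suppose that each $\vartheta\in\overline{\mathcal S}$ has a nonempty convex set of admissible objects, and that each object is admissible on a relatively open set of $\vartheta$. By compactness, finitely many objects suffice to cover $\overline{\mathcal S}$. Averaging them with a Lipschitz partition of unity gives an admissible choice that is Lipschitz in $\vartheta$.

### Proof of Proposition 2

Choose $\lambda_1\in(\underline\lambda,\lambda)$. Patching gives a Lipschitz family $Q_\vartheta\succ I$ with $\mathcal A_\vartheta^\top Q_\vartheta\mathcal A_\vartheta\prec\lambda_1^2Q_\vartheta$. Put
$$|x|_\vartheta=(x^\top Q_\vartheta x)^{1/2},\qquad V(x,\vartheta,\vartheta')=|x|_\vartheta\exp\big(\beta\|\vartheta-\vartheta'\|^2\big),$$
with $\beta>0$ chosen below. The two-sided bound on $V$ follows from compactness.

Let $\chi=|e(t+1)|/\|\psi(t)\|$. By Proposition 1(a), the estimate moves by at most $\chi$. Hence (8) gives
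$$|\psi(t+1)|_{\hat\theta(t+1)}\le(1+c\chi)(\lambda_1+c\chi)|\psi(t)|_{\hat\theta(t)}\le\lambda_1\exp(c'\chi)\,|\psi(t)|_{\hat\theta(t)},$$
where $c'$ is independent of $\beta$ and $\varepsilon_0$.

Let $\Delta$ be the increment of $\|\hat\theta-\vartheta'\|^2$. Proposition 1(b) and $2ev\le e^2/2+2v^2$ give $\Delta\le2\varepsilon_0^2$, which also holds when $\nu=\infty$. If $\nu\le\|\psi(t)\|^2$, they give $\Delta\le2\varepsilon_0^2-\chi^2/4$. In the other case allowed by the hypothesis, $\chi\le9\varepsilon_0$. So in both cases
$$c'\chi+\beta\Delta\le\max\{c'^2/\beta,\ 9c'\varepsilon_0\}+2\beta\varepsilon_0^2.$$
Choose $\beta$ large, and then $\varepsilon_0$ small, to make the right side at most $\ln(\lambda/\lambda_1)$. ∎

### Proof of Proposition 3

Write $\zeta=\mathcal C\psi$. Each $\mathcal A_\vartheta$ is stable and $\|\mathcal C(zI-\mathcal A_\vartheta)^{-1}\mathcal B_\vartheta\|_\infty<g$. By the strict bounded real lemma, there is an $X\succ0$ for which
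$$(\mathcal A_\vartheta x+\mathcal B_\vartheta e)^\top X(\mathcal A_\vartheta x+\mathcal B_\vartheta e)-x^\top Xx+\|\mathcal Cx\|^2-g^2e^2$$
is negative definite in $(x,e)$. Patching gives a Lipschitz choice $X_\vartheta$. By compactness, the form is then at most $-\delta\|x\|^2$ for a single $\delta>0$.

Apply this at time $j$ with $\vartheta=\hat\theta(j)$. Replacing $X_{\hat\theta(j)}$ by $X_{\hat\theta(j+1)}$ in the first term adds at most $c\|\hat\theta(j+1)-\hat\theta(j)\|\|\psi(j+1)\|^2$. Bound $\psi(j+1)$ by (8) and sum over $j$. ∎

### Proof of Proposition 4

We work in the variable $q=z^{-1}$.

*Part i).* For each $\vartheta$, Bézout's identity for the greatest common divisor of $\overline{\mathbf A}_\vartheta$ and $\mathbf B_\vartheta$ supplies a stabilizing pair. This pair also stabilizes nearby models, with a gain that is continuous in $\vartheta$. Hence $\Gamma_{\rm opt}<\infty$.

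Let $\epsilon\in(0,1)$. For each $\vartheta$, take a stabilizing pair with gain below $\Gamma_{\rm opt}+\epsilon$. Divide both polynomials by the closed-loop polynomial and truncate the Taylor series. This gives polynomials with $\mathbf L(0)=1$ and
$$|\overline{\mathbf A}_\vartheta\mathbf L+\mathbf B_\vartheta\mathbf P-1|<\epsilon,\qquad(|\mathbf L|^2+\rho^2|\mathbf P|^2)^{1/2}<\Gamma_{\rm opt}+\epsilon,\qquad|q|\le1.$$
These conditions are convex in $(\mathbf L,\mathbf P)$ and open in $\vartheta$. Patching yields a design with $\Gamma\le(\Gamma_{\rm opt}+\epsilon)/(1-\epsilon)$.

*Part ii).* We may assume $\rho>0$. If $\rho=0$, apply the result with a weight $\rho'>0$ and gain $(g^2+\rho'^2g'^2)^{1/2}$. Then let $\rho'\to0$, noting that the optimal gain is nondecreasing in the weight. Set $t_0=0$ and drop the subscript $\theta^*$.

Let $h=\sum h_iq^i$ be a real polynomial with $\sum|h_i|\le W$. With independent fair signs $\xi_1,\xi_2,\dots$, take $\bar w(t-1)=\sum_{j=1}^th_{t-j}\xi_j$. The strong law gives $\mathrm{pow}(\bar w)=\|h\|_2$ almost surely.

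The signals at time $t$ depend only on $\xi_1,\dots,\xi_t$. Therefore the power series
$$Y=\sum_{i\ge0}\mathbb E[\xi_j\bar y(j+i)]q^i,\qquad U=\sum_{i\ge0}\mathbb E[\xi_j\bar u(j+i)]q^i$$
satisfy $\overline{\mathbf A}Y-\mathbf BU=h$ for each $j$. Let $J_m$ be the infimum of $\sum_{i=0}^m(Y_i^2+\rho^2U_i^2)$ over all formal solutions of this equation. Bessel's inequality gives
$$\sum_{t=1}^T\mathbb E\|\zeta(t)\|^2\ge(T-m)J_m.$$
Since $\zeta$ is uniformly bounded, the reverse Fatou lemma gives $J_m\le g^2\|h\|_2^2$ for every $m$. A diagonal subsequence of near-minimizers now yields $Y,U$ in the Hardy space $H^2$ with
$$\overline{\mathbf A}Y-\mathbf BU=h,\qquad\|Y\|_2^2+\rho^2\|U\|_2^2\le g^2\|h\|_2^2.\tag{18}$$
By scaling, such a pair exists for every real polynomial $h$.

Fix $\epsilon\in(0,1)$. Write $|F|^2=|F_1|^2+\rho^2|F_2|^2$, and let $\int$ denote the mean over the unit circle. Let $\mathcal K$ consist of the pairs $F$ of $H^2$ functions with real coefficients such that
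$$\overline{\mathbf A}F_1+\mathbf BF_2=1,\qquad\int|F|^2\le g^2/\epsilon.$$
This set is convex and weakly compact. Let $\Omega$ be the convex set of cosine polynomials $\omega\ge\epsilon$ with $\int\omega=1$.

By the Fejér–Riesz theorem, each $\omega\in\Omega$ equals $|h|^2$ for a real polynomial $h$ with no zero in $|q|\le1$. By (18), $F=(Y/h,-U/h)$ lies in $\mathcal K$ and $\int|F|^2\omega\le g^2$. This integral is convex and weakly lower semicontinuous in $F$, and affine and continuous in $\omega$. The minimax theorem [19] therefore gives one $F\in\mathcal K$ with $\int|F|^2\omega\le g^2$ for all $\omega\in\Omega$.

Take $\omega$ to be $\epsilon$ plus $1-\epsilon$ times a symmetrized translate of a Fejér kernel. Since $|F|^2$ is even, we obtain $|F|^2\le g^2/(1-\epsilon)$ almost everywhere on the circle, and hence in the disk.

As $F$ is bounded, $\overline{\mathbf A}(q)F_1(\varrho q)+\mathbf B(q)F_2(\varrho q)\to1$ uniformly on $|q|\le1$ as $\varrho\uparrow1$. Also $F_1(0)=1$. Truncating the Taylor series of $F(\varrho q)$ thus gives stabilizing pairs, and these show $\Gamma_{\rm opt}(\theta^*)\le g/\sqrt{1-\epsilon}$. Let $\epsilon\to0$. ∎

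### Proof of Theorem 1

Inside a one-step estimate, $\psi$, $e$, $\bar w$ and $M$ stand for $\psi(j)$, $e(j+1)$, $\bar w(j)$ and $M(j)$. Unmarked sums run over $\tau\le j<t$, and $R=R(\tau,t)$.

*Step 1 (the convolution bounds).* Take $V$ and $\varepsilon_0$ from Proposition 2, and let $V_j=V(\psi(j),\hat\theta(j),\theta^*)$. Define
$$m(j)=\min\{|e|,\sqrt\mu\},\qquad d(j)=\max\{|\bar w|,m(j)\},\qquad\eta(j)=\begin{cases}m(j),&\varepsilon_0\|\psi\|\le\sqrt\mu,\\0,&\text{otherwise}.\end{cases}$$

Suppose that $d(j)<\varepsilon_0\|\psi\|$. At a slow step, $|e|\le4m(j)\le4\varepsilon_0\|\psi\|$. At a fast step, $\nu(j)=\mu=m(j)^2\le\|\psi\|^2$. In both cases Proposition 2 gives $V_{j+1}\le\lambda V_j$.

Suppose instead that $d(j)\ge\varepsilon_0\|\psi\|$. Then (9) gives $V_{j+1}\le c\,d(j)$. If $d(j)=m(j)$, then $\varepsilon_0\|\psi\|\le\sqrt\mu$, so $d(j)=\eta(j)$. Otherwise $d(j)=|\bar w|$.

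Thus $V_{j+1}\le\lambda V_j+c(|\bar w(j)|+\eta(j))$ for every $j$, and (11) follows.

To pass to $\phi$, write (1) at time $t-1$ and substitute $u(t-i)=u(t)-\sum_{l=0}^{i-1}\bar u(t-l)$. This expresses $\mathbf B_\theta(1)u(t)$ linearly in $\psi(t)$, $r$ and $w(t-1)$. Since $|\mathbf B_\theta(1)|$ is bounded away from zero on $\mathcal S$,
$$\|\phi(t)\|\le c\big(\|\psi(t)\|+|r|+|w(t-1)|\big).$$
We also have $\|\psi(t_0)\|\le c(\|\phi_0\|+|r|)$, and (1) gives $|w(t_0-1)|\le c\|\phi_0\|$. Combining these with (11) and $|\bar w(j)|\le|w(j)|+|w(j-1)|$ proves (10).

*Step 2 (the energy of the bias).* Let $\Delta(j)=\|\hat\theta(j+1)-\theta^*\|^2-\|\hat\theta(j)-\theta^*\|^2$ and
$$G(j)=\bar w(j)^2+M(j)\bar w_\mu(j)^2-M(j)\mu\Delta(j).$$
We claim that
$$G(j)\ge\frac{M\mu e^2}{M\mu+\|\psi\|^2}\ \text{ at slow steps},\qquad G(j)\ge\frac{M\mu e^2}{2(\mu+\|\psi\|^2)}\ \text{ at fast steps}.\tag{19}$$
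Proposition 1(c) proves this at slow steps, and at fast steps with $|\bar w|>\sqrt\mu$. At the remaining fast steps $|\bar w|\le|e|/4$, and Proposition 1(b) proves it. In particular, $G\ge0$.

Since $M$ is nondecreasing, summation by parts gives $-\sum M(j)\Delta(j)\le M(t)\bar s^2$. Therefore
$$\sum G(j)\le\sum\bar w(j)^2+(1+\bar s^2)R.\tag{20}$$
If $\eta(j)\ne0$, then $\|\psi\|^2\le\mu/\varepsilon_0^2$, and (19) gives $\eta(j)^2\le e^2\le2(1+\varepsilon_0^{-2})G(j)$. This proves (12). Young's convolution inequality applied to (11) then gives
$$\sum\|\psi(j)\|^2\le c\Big(\|\psi(\tau)\|^2+\sum\bar w(j)^2+R\Big).\tag{21}$$

*Step 3 (part ii).* Fix any admissible $\lambda$ and use $|\bar w|+\eta\le2\sqrt\mu+|\bar w_\mu|$ in (11). We obtain a constant $K\ge1$ and a sequence $f\ge0$ with
$$\|\psi(j)\|\le\tfrac12K\sqrt\mu+f(j),\qquad\sum f(j)^2\le c\big(\|\psi(\tau)\|^2+R\big).$$
We bound the term $\Lambda(j)$ of Proposition 3 in three cases.

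- Let $\|\psi\|>K\sqrt\mu$. Then $\|\psi\|\le2f(j)$ and $|\bar w|\le\|\psi\|+|\bar w_\mu(j)|$. By (9), $\Lambda(j)\le c(f(j)^2+\bar w_\mu(j)^2)$.
- Let $\|\psi\|\le K\sqrt\mu$ at a slow step. Then $e^2\le(1+K^2/M)G(j)$ by (19), and the estimate moves by at most $4K/M$ by Proposition 1(a). Hence $\Lambda(j)\le g^2G(j)+(c/M)(G(j)+\|\psi\|^2)$.
- Let $\|\psi\|\le K\sqrt\mu$ at a fast step. Then $\|\psi\|\le K|e|/4$, so $\Lambda(j)\le ce^2$. By (19), $\Lambda(j)\le(c/M)G(j)$.

Adding these gives
$$\sum\Lambda(j)\le g^2\sum G(j)+\frac c{M(\tau)}\sum\big(G(j)+\|\psi(j)\|^2\big)+c\big(\|\psi(\tau)\|^2+R\big).$$
Proposition 3, (20) and (21) now give (13).

*Step 4 (parts iii and iv).* Let $E(t)=\sum_{j=t_0}^{t-1}\|\psi(j)\|^2$ and suppose $\bar w\in\ell_2$. For constant $M$, (21) bounds $E$. Under (5), it gives $E(t)\le C+C(1+E(t)/\mu)^{1/2}$ with $C$ independent of $t$, so $E$ is again bounded. Thus $\psi\in\ell_2$ and $y(t)\to r$. By (9), $e\in\ell_2$. The increments of $\hat\theta$ are at most $\|\psi\||e|/\mu$, so they are summable. This proves iii).

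Under the hypothesis of iv), $\psi$ is bounded by (11), and $\bar w_\mu$ has finite support. Hence $R(\tau,t)=O(\sqrt{t-t_0})$ for fixed $\tau$. If $M$ is bounded, then $\psi\in\ell_2$ and $\mathrm{pow}(\zeta)=0$. Otherwise, divide (13) by $t-\tau$ and let $t\to\infty$:
$$\mathrm{pow}(\zeta)^2\le\big(g^2+\gamma_g/M(\tau)\big)\,\mathrm{pow}(\bar w)^2.$$
Let $\tau\to\infty$, and then $g\downarrow\Gamma$. ∎

### Proof of Theorem 2

Fix $g_1\in(\Gamma,g)$ and use Proposition 3 with $g_1$. Take $k$ large enough that $\varepsilon\le\varepsilon_0$. In this proof, $c$ is independent of $k$ and $M$, while $C$ may depend on both. Note that $\sigma$ is nondecreasing.

*Step 1 (the pointwise bound).* Fix $t$, and let $\vartheta'$ attain the minimum defining $\sigma(t)$. With $H=2c_0\bar c/\lambda$, put
$$V_j=H^{k(1-\kappa(j))}\,V(\psi(j),\theta_2(j),\vartheta').$$

Let $t_0\le j<t$, and suppose that $\sigma(t)<\varepsilon\|\psi(j)\|$. Then $j$ is a high time.

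- If $\kappa(j)<1$, the exponent of $H$ falls by one. Since (9) gives $\|\psi(j+1)\|\le2\bar c\|\psi(j)\|$, we have $V_{j+1}\le\lambda V_j$.
- If $\kappa(j)=1$, then $\hat\theta=\theta_2$ at times $j$ and $j+1$. Either the update has $\nu=0$, or it has $\nu=\infty$ and $|e(j+1)|\le9\varepsilon\|\psi(j)\|$. Proposition 2 gives $V_{j+1}\le\lambda V_j$.

If instead $\sigma(t)\ge\varepsilon\|\psi(j)\|$, then (9) gives $V_{j+1}\le H^kc_0\bar c(k+1)\sigma(t)$. Hence
$$\|\psi(t)\|\le\gamma_1\big(\lambda^{t-t_0}\|\psi(t_0)\|+\sigma(t)\big),\tag{22}$$
where $\gamma_1$ depends on $k$ but not on $M$. This proves (14).

*Step 2 (exceptional times).* Fix $t$. Unmarked sums now run over $t_0\le j<t$. For $i\in\mathbb Z$, the $i$th *epoch* is the interval of such $j$ with $2^{i-1}<\sigma(j+1)\le2^i$.

Each epoch contains at most $2\bar s^2k^2$ corrections. To see this, let $j^*$ be its last time and let $\vartheta'$ attain $\sigma(j^*+1)$. At a correction $j$ in the epoch,
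$$|e_{\vartheta'}(j+1)|\le2^i<2\sigma(j+1)<|e_2(j+1)|/4.$$
By Proposition 1(b), $\|\theta_2-\vartheta'\|^2$ falls by at least $\varepsilon^2/2$. At other times it is unchanged.

Call $j$ *exceptional* if $\sigma(j+1)\le\lambda^{j-t_0}\|\psi(t_0)\|$, if $j$ is a correction, or if $j$ is among the first $k$ times of its epoch. Call the other times *regular*. By (22), and by (9) with the model attaining $\sigma(j+1)$,
$$\Lambda(j)\le C\big(\lambda^{2(j-t_0)}\|\psi(t_0)\|^2+\sigma(j+1)^2\big).$$
Every nonempty epoch has $2^i<2\sigma(t)$. Summing geometric series in $j$ and in $i$ gives
$$\sum_{\rm exceptional}\Lambda(j)\le C\big(\|\psi(t_0)\|^2+\sigma(t)^2\big).\tag{23}$$

*Step 3 (regular times).* At a regular time,
$$\|\psi(j)\|\le2\gamma_1\sigma(j+1),\qquad|e_1(j+1)|\le(1+2\gamma_1\bar s)\sigma(j+1).$$
Let $\nu(j)=M\sigma(j+1)^2$. Given $k$, choose $M$ so large that these bounds imply $\|\psi(j)\|^2\le\varepsilon\nu(j)$ and, by Proposition 1(a), $\|\theta_1(j+1)-\theta_1(j)\|\le\varepsilon$. Since $\theta_2$ does not move, $\hat\theta$ moves by at most $(1+\bar s)\varepsilon$. Therefore
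$$\Lambda(j)\le(g_1^2+c\varepsilon)e(j+1)^2+c\varepsilon\|\psi(j)\|^2.\tag{24}$$

Apply Proposition 1(c) to $\theta_1$ with $\vartheta'=\theta^*$. Multiply by $\nu(j)$ and sum by parts over the interval on which $\nu(j)>0$. Keeping only the prediction errors at regular times gives
$$\sum_{\rm regular}e_1(j+1)^2\le(1+\varepsilon)\Big(\sum\bar w(j)^2+M\bar s^2\sigma(t)^2\Big).\tag{25}$$

Since $e=(1-\kappa)e_1+\kappa e_2$, convexity gives, at a regular time,
$$e(j+1)^2\le e_1(j+1)^2+\kappa(j)\big(128\,\sigma(j+1)^2+2\varepsilon^2\|\psi(j)\|^2\big).$$
If $\kappa(j)>0$, one of $j-k,\dots,j-1$ is a high time $j'$. It lies in the same epoch as $j$, so
$$\sigma(j+1)<2\sigma(j'+1)<2\varepsilon\|\psi(j')\|.$$
Each $j'$ serves at most $k=1/\varepsilon$ values of $j$. Hence
$$\sum_{\rm regular}e(j+1)^2\le\sum_{\rm regular}e_1(j+1)^2+514\,\varepsilon\sum\|\psi(j)\|^2.\tag{26}$$

Together, (23)–(26) give
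$$\sum\Lambda(j)\le(g_1^2+c\varepsilon)\sum\bar w(j)^2+c\varepsilon\sum\|\psi(j)\|^2+C\big(\|\psi(t_0)\|^2+\sigma(t)^2\big).$$
Choose $k$ so large that $g_1^2+c\varepsilon\le g^2$ and $c\varepsilon\le\delta/2$, and then choose $M$ as above. Proposition 3 gives (15). ∎

### Proof of Theorem 3

*Part i).* Here $C$ depends only on $\alpha$, $\gamma$ and $\lambda$. A closed-loop trajectory for $a=0$ with disturbance $w$ is also one for $a=\alpha$ with disturbance $w'=w-\alpha y$. Put
$$Z(t)=\sum_{j=t_0}^{t-1}\lambda^{t-1-j}|w(j)|,$$
and define $Z'$ in the same way from $w'$. By causality, (17) applies to both on every finite interval. Thus
$$|y(t)|\le W+\gamma\min\{Z(t),Z'(t)\}.\tag{27}$$

Call $\tau$ *ready* if $w(\tau-1)=0$, $Z(\tau)\le W$ and $Z'(\tau)\le(1+\alpha/(1-\lambda))W$. The time $t_0$ is ready. From a ready time we build an episode as follows.

1. Choose $w(\tau)=\pm W$ with the sign of $u(\tau)$, so that $|y(\tau+1)|\ge W$.
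2. For $t>\tau$, put $w(t)=\alpha y(t)$ as long as $|\alpha y(t)+u(t)|\ge\frac\alpha2|y(t)|$. Then $w'(t)=0$ and $|y(t+1)|\ge\frac\alpha2|y(t)|$.
3. From the first time $T$ at which that inequality fails, put $w=0$. Then $|y(T+1)|=|u(T)|>\frac\alpha2|y(T)|$.

By (27), $|w'(\tau)|\le CW$. So $Z'$, $|y|$ and $|w|$ stay below $CW$ throughout stage 2. Since $|y|$ at least doubles at each step there, $T-\tau\le C$.

In stage 3 we have $Z(T+i)\le C\lambda^iW$, and hence $|y(T+i)|\le W+C\lambda^iW$. It follows that
$$Z'(T+i)\le\frac{\alpha W}{1-\lambda}+C(i+1)\lambda^iW.$$
The first ready time after $T+1$ therefore comes within $C$ steps. We start the next episode there.

Over one episode, the geometric growth in stage 2 and $\alpha\ge4$ give
$$\sum w(t)^2\le\Big(1+\frac{\alpha^2}{\alpha^2/4-1}\Big)y(T)^2\le\frac{19}3y(T)^2.$$
Thus $W^2\le\sum\bar w(t)^2\le\frac{76}3y(T)^2$, whereas $\sum y(t)^2\ge\frac{\alpha^2}4y(T)^2$. The ratio of these energies is at least $3\alpha^2/304>(\alpha/11)^2$. The episodes have bounded length and amplitude, so the claim about powers follows.

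*Part ii).* Here $c$ and $C$ depend only on $\alpha$. We have $\hat\theta=[1+\hat a\ \ {-\hat a}\ \ 1]^\top$ with $\hat a\in[0,\alpha]$. The pole-placement coefficients are
$$l_1=1+\hat a,\qquad p_0=0,\qquad p_1=1+\hat a+\hat a^2,\qquad p_2=-\hat a(1+\hat a).$$
In (8), $\mathcal A_\vartheta^3=0$ and $\mathcal B_\vartheta=\mathcal B:=[1\ 0\ 0]^\top$. We may prescribe $e(t+1)$ freely by choosing $\bar w(t)=e(t+1)+\psi(t)^\top(\hat\theta(t)-\theta^*)$.

*Drift.* Suppose $\psi(t)=0$, and prescribe the five errors $x,x,0,0,0$ with $x>0$. This needs $|\bar w|\le Cx$. It ends with $\psi(t+5)=0$ and replaces $\hat a$ by
$$\min\Big\{\alpha,\ \hat a+\frac{x^2}{2(\mu+x^2)}\Big\}.$$
Take $x=d(t+4)/C$ and repeat. Since $d$ is nonincreasing and not square-summable, finitely many such blocks bring $\hat a$ to $\alpha$.

*Burst.* Now apply one pulse $\bar w(t)=d(t)$, followed by $\bar w=0$. From $\psi(t+1)=d(t)\mathcal B$, the state obeys $\psi(j+1)=F_{\hat a(j)}\psi(j)$, where
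$$F_{\hat a}=\begin{bmatrix}1&0&1\\1&0&0\\-p_1&-p_2&-l_1\end{bmatrix},\qquad\det(zI-F_\alpha)=z^3+\alpha z^2+\alpha^2z-\alpha(1+\alpha).$$
This polynomial is strictly increasing on $\mathbb R$, negative at 0 and positive at 1. It therefore has one root in $(0,1)$ and a complex pair of modulus greater than 4.

Split $v=v_++v_-$ along the unstable and stable subspaces of $F_\alpha$. Choose norms on them with $|F_\alpha v_+|\ge4|v_+|$ and $|F_\alpha v_-|\le|v_-|$. The vector $\mathcal B$ is not an eigenvector, so it lies in a cone $\{|v_-|\le K|v_+|\}$ with $K\ge1$. By continuity, there is a $\delta_0>0$ such that, for $\hat a\ge\alpha-\delta_0$, the matrix $F_{\hat a}$ preserves this cone and at least doubles $|v_+|$ on it.

If $\bar w$ stays zero, then $\psi\to0$ by Theorem 1 iii). So there is a first $T>t$ with $\hat a(T)<\alpha-\delta_0$. Proposition 1(a) and the geometric growth up to $T$ give
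$$\delta_0\le\frac{\bar s}\mu\sum_{j=t+1}^{T-1}\|\psi(j)\|^2\le\frac C\mu\|\psi(T)\|^2.$$
Since $\bar u(T)=y(T+1)-y(T)$, one of $|y(T-1)|$, $|y(T)|$, $|y(T+1)|$ is at least $c\sqrt\mu$.

*Reset.* Along this continuation $\psi\in\ell_2$, while $d\notin\ell_2$. Hence $\|\psi(j)\|/d(j+2)$ is arbitrarily small for some $j>T+1$. From such a time, three zero prediction errors return $\psi$ to zero while respecting $|\bar w|\le d$.

Repeating the three stages indefinitely proves the claim. ∎
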